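# Sampling error distribution for the ensemble Kalman filter update step at the worst measurement layout

Claude

*Autonomous unpublished manuscript*

**Abstract** The ensemble Kalman filter (EnKF) is used both to assimilate measurements and to decide where to take them. Kovalenko, Mannseth and Nævdal found the distribution of its sampling error when the measurement layout is fixed before the ensemble is drawn. We ask how large the error is when one ensemble has to serve all layouts. We consider one update of a stationary Gaussian prior on a grid of $M$ points in a $D$-dimensional cube, with $N_d$ error-free point measurements, Gaussian innovations, and $N_e>N_d+1$ members. The prior has a positive spectral density. It is either rough, with a power-law spectrum and Hölder exponent $\alpha<1$, or $N_d$ times mean-square differentiable, in which case $\alpha=1$. For fixed $N_e$ and $N_d$, we determine the tail of the largest error up to factors independent of the tolerance and of $M$.

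The behavior changes at $N_e=(1+D/\alpha)N_d$, and at this single value our bounds differ by a logarithm. Below it, the mean of the largest error has order $M^{N_d/(N_e-N_d)}$. Above it, the error is bounded in probability if the prior is smooth or the measurements are kept apart. For a rough prior and $N_d\ge2$ unrestricted measurements, the mean still grows as an explicit power of $M$, because of layouts made of close pairs. For the spherical variogram in the plane, the threshold is five members per measurement.

## 1 Introduction

Measurements of the subsurface are expensive, as are those of the ocean and the atmosphere. Few locations can be observed, and the state elsewhere must be inferred through the prior covariance $C$. The ensemble Kalman filter (EnKF) replaces $C$ by the sample covariance $\tilde C$ of $N_e$ model realizations [8].

Let the matrix $H$ select $N_d$ components of the state. Let $\delta=d-H\bar\theta^f$ be the difference between the data and the forecast mean at these components. With negligible measurement errors, the Kalman filter and the EnKF use the gains

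$$K=CH^T(HCH^T)^{-1},\qquad \tilde K=\tilde CH^T(H\tilde CH^T)^{-1}. \tag{1}$$

The sampling error is the difference between the two updated means,

$$R_x=(\tilde K-K)\delta , \tag{2}$$

where $x$ is the *layout*, that is, the set of observed locations.

Kovalenko, Mannseth and Nævdal [12, 13] derived the distribution of $\|R_x\|$ for a Gaussian prior and a given layout. Its tail decays as $t^{-(N_e-N_d)}$. (The formula in [13] has $N_e-N_d+1$ degrees of freedom, but Eq. 23 there, applied to the sample covariance, gives $N_e-N_d$. We do not use the formula below.) Their experiments show that the distribution changes markedly when the measurements are moved. Later work gives dimension-free bounds for one update with nondegenerate measurement errors [1], and bounds uniform in time for a prescribed measurement operator [6, 7].

In observation targeting and network design, however, a single ensemble is used to compare many layouts and to select one of them [2, 4, 11, 17]. The selected layout depends on the ensemble, so the distribution in [13] does not apply to it. The quantity that controls every selection rule is

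$$\mathcal E(\mathcal X)=\max_{x\in\mathcal X}\|R_x\|,$$

where $\mathcal X$ is the family of permitted layouts. To our knowledge, its distribution has not been studied.

In this paper we find the tail of $\mathcal E$, up to constant factors, for stationary priors on a grid of $M$ points in dimension $D$. We treat a class of rough priors with exponent $\alpha<1$ and a class of smooth priors, for which $\alpha=1$. The answer is governed by

$$\beta=N_e-N_d-\frac{D}{\alpha}N_d . \tag{3}$$

If $\beta<0$, all layouts act as independent trials, despite their strong correlation. If $\beta>0$ and the prior is smooth or the measurements are kept apart, the tail exponent on fine grids drops from $N_e-N_d$ to $\beta$. Each movable measurement thus costs $D/\alpha$ additional members.

If $\beta>0$ and the prior is rough, unrestricted layouts produce a third regime. The error is then driven by pairs of measurements whose distance lies between the grid step and the domain size, and no fixed ensemble size keeps it bounded. At $\beta=0$, our bounds leave a logarithmic gap. For rough priors, we also determine how far the predicted variance of the spatial mean can be driven toward zero by optimizing the layout.

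Several ingredients are known. For one smooth measurement, the loss of $D$ degrees of freedom is familiar from the singularities of $t$ and $F$ fields [19]. The number $(D+1)N_d$ is the general-position count for $N_d$-regular maps, see [5]. The dimension count $D/\alpha$, together with the covering and second-moment methods, comes from the theory of hitting probabilities [3]. The test-function argument of Section 2 goes back to work on local nondeterminism [16]. The use of Kergin interpolation to handle colliding points is taken from Gass and Stecconi [10].

Extremes over subsets of variables have also been studied for large samples [9] and for matrices with independent rows [18]. Here the sample size is fixed and the rows become arbitrarily correlated. The new results are the tail laws, uniform in the grid, and in particular the pair regime.

The paper has the following structure. Section 2 collects the required properties of Gaussian fields. Section 3 reduces the problem to counting layouts and derives the three theorems. Section 4 applies them to the setting of [13], and Section 5 lists what remains open.

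## 2 Some properties of Gaussian fields

Let $\Gamma=\{h,2h,\dots,1\}^D$, where $1/h$ is an integer, and let $M=h^{-D}$. We use the normalized Euclidean norm $\|g\|^2=M^{-1}\sum_{y\in\Gamma}g(y)^2$ and the abbreviations

$$k=N_d\ge1,\qquad n=N_e-1,\qquad \nu=N_e-N_d=n-k+1\ge2 .$$

The prior covariance is $C(y,z)=\int \exp(i\omega\cdot(y-z))f(\omega)\,d\omega$, with variance $\sigma^2$ and an everywhere positive spectral density $f$. We consider two classes.

- The prior is *rough* if $f(\omega)$ lies between two positive multiples of $(1+|\omega|)^{-D-2\alpha}$ for some $0<\alpha<1$. Examples are the exponential covariance and the Matérn covariances of smoothness below one.
- The prior is *smooth* if $\int|\omega|^{2k}f(\omega)\,d\omega<\infty$. We then put $\alpha=1$. Examples are the Gaussian covariance and the Matérn covariances of smoothness above $k$.

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if this holds in both directions. Constants may depend on $D$, $f$, $N_e$, $N_d$ and the numbers $\varsigma$, $r_0$ introduced in Section 3. They never depend on the grid, the layout or the tolerance. Throughout, $M$ exceeds a sufficiently large constant, and $0<\varepsilon\le1$.

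Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,C)$ fields on $\Gamma$. We identify a vector $v\in\mathbb R^\Gamma$ with the signed measure $\sum_y v_ye_y$, where $e_y$ is the unit mass at $y$. Put

$$\xi(v)=\Big(\sum_y v_y\xi_j(y)\Big)_{j=1}^n,\qquad \|v\|_C^2=v^TCv=\int|\hat v|^2f .$$

Then $\xi(v)\sim\mathcal N(0,\|v\|_C^2I_n)$. The integral also defines $\|v\|_C$ for compactly supported distributions, and it is positive unless $v=0$. We further put

$$\|\xi\|^2=\sum_j\|\xi_j\|^2,\qquad \lambda=\min_{|w|=1}\Big\|\sum_jw_j\xi_j\Big\| .$$

We use two standard facts about centered Gaussian processes [14]. First, every $L^p$ norm of the supremum of the absolute value is at most a constant, depending only on $p$, times its mean. Second, suppose that the process is indexed by a subset of a ball of radius $r$ in a fixed Euclidean space, and that its increments have standard deviation $\lesssim|y-z|^\alpha$. Then its mean oscillation is $\lesssim r^\alpha$ (Dudley's bound).

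*Increments and isolated masses.* Integrating $\min\{4,|\omega|^2|y-z|^2\}$ against $f$ gives, for both classes,

$$\|e_y-e_z\|_C\lesssim|y-z|^\alpha . \tag{4}$$

For a rough prior and a smooth compactly supported $g$, the Cauchy–Schwarz inequality gives

$$\Big|\int g\,dv\Big|^2\lesssim\|v\|_C^2\int|\hat g(\omega)|^2(1+|\omega|)^{D+2\alpha}d\omega . \tag{5}$$

Let $F$ be a set of at most $k$ points, at distance at least $r$ from all other atoms of $v$, where $0<r\le\sqrt D$. Fix a smooth $\psi$ supported in the open unit ball, with $\psi(0)=1$, and take

$$g(y)=1-\prod_{z\in F}\big(1-\psi((y-z)/r)\big).$$

This function is one on $F$ and zero at the other atoms. The rescaled function $g(r\,\cdot)$ has bounded derivatives of each order and a support of bounded volume. By scaling, the last integral in Eq. 5 is $\lesssim r^{-2\alpha}$. Hence, for a rough prior,

$$|v(F)|\lesssim r^{-\alpha}\|v\|_C . \tag{6}$$

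*An upper bound for small values.* Call $U\subset\mathbb R^\Gamma$ a *cell* if

$$\|u\|_C\asymp1\ \text{ on }U,\qquad E\sup_{u,u'\in U}|\xi_1(u-u')|\lesssim\varepsilon .$$

If $Y\ge0$ is independent of $\xi$ and $EY^n\lesssim1$, then every cell satisfies

$$P\Big(\inf_{u\in U}|\xi(u)|\le\varepsilon Y(1+\|\xi\|)\Big)\lesssim\varepsilon^n . \tag{7}$$

To see this, we may assume that $\varepsilon$ is small. Fix $u_0\in U$, put $Z=\xi(u_0)$, and write

$$\xi(u)=\frac{\langle u,u_0\rangle_C}{\|u_0\|_C^2}\,Z+\xi^\perp(u),$$

where $\xi^\perp$ is independent of $Z$. The cell has diameter $\lesssim\varepsilon$, so the coefficient of $Z$ is at least $1/2$ on $U$. Also, $\|\xi\|\lesssim|Z|+\|\xi^\perp\|$. Let $W=\sup_U|\xi^\perp(u)|$. Since $\xi^\perp(u_0)=0$, Jensen's inequality gives $EW\lesssim\varepsilon$.

For a small constant $c$, the event $Y>c/\varepsilon$ has probability $\lesssim\varepsilon^n$. Outside it, the term containing $\varepsilon Y|Z|$ can be absorbed, and the event in Eq. 7 implies

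$$|Z|\lesssim W+\varepsilon Y(1+\|\xi^\perp\|).$$

The right-hand side is independent of $Z$ and has $n$th moment $\lesssim\varepsilon^n$. Since $Z$ has a bounded density in $\mathbb R^n$, Eq. 7 follows.

*A lower bound for small values.* For vectors with $\|v\|_C=\|v'\|_C=1$, let $\angle(v,v')=\min_a\|v-av'\|_C$. This is the sine of their angle, and it is a metric on lines. There is a constant $\lambda_0>0$ such that, for every finite set $V$ of such unit vectors,

$$P\Big(\min_{v\in V}|\xi(v)|\le\varepsilon,\ \lambda\ge\lambda_0\Big)\gtrsim\frac{\varepsilon^n|V|}{\max_{v\in V}\sum_{v'\in V}\min\{1,(\varepsilon/\angle(v,v'))^n\}} . \tag{8}$$

To prove this, cut the unit cube into $n+1$ equal slabs. Let $m(g)\in\mathbb R^{n+1}$ consist of the sums of $g/M$ over the slabs, so that $|m(g)|\le\|g\|$. As $M\to\infty$, the covariance of $m(\xi_1)$ tends to the Gram matrix of the slab indicators for $\|\cdot\|_C$, which is positive definite.

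Given $v$, project the vectors $m(\xi_j)$ onto an $n$-dimensional subspace orthogonal to $\operatorname{Cov}(m(\xi_1),\xi_1(v))$. The resulting $n\times n$ matrix is independent of $\xi(v)$. Its columns are independent centered Gaussian vectors with a common covariance bounded below. Its least singular value is at most $\lambda$, and it exceeds some constant $\lambda_0$ with probability at least $1/2$. Therefore

$$P(|\xi(v)|\le\varepsilon,\ \lambda\ge\lambda_0)\gtrsim\varepsilon^n .$$

Given $\xi(v)$, the vector $\xi(v')$ has covariance $\angle(v,v')^2I_n$. The probability that both have length at most $\varepsilon$ is thus $\lesssim\varepsilon^n\min\{1,(\varepsilon/\angle(v,v'))^n\}$. Let $X$ count the $v\in V$ for which $|\xi(v)|\le\varepsilon$ and $\lambda\ge\lambda_0$. The inequality $P(X>0)\ge(EX)^2/EX^2$ now gives Eq. 8.

## 3 Distribution of the sampling error at the worst layout

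As in [13], the members are independent draws from the Gaussian prior, measurement errors vanish, and both filters start from $\bar\theta^f$. An orthogonal transformation of the members gives $\tilde C=n^{-1}\sum_j\xi_j\xi_j^T$, with $\xi$ as in Section 2 and independent of $\bar\theta^f$.

Every layout measures the same reference field. Thus $\delta$ is the restriction to $x$ of the field $\eta=\theta^{\rm ref}-\bar\theta^f$. We assume that $\eta\sim\mathcal N(0,\varsigma^2C)$ for some $\varsigma>0$, independently of $\xi$. If the reference is an independent draw from the prior, then $\varsigma^2=1+1/N_e$. If it is the prior mean, as in the experiments of [13], then $\varsigma^2=1/N_e$. The error is linear in $\eta$, so we take $\varsigma=1$. These assumptions apply to all theorems below.

A layout $x=\{x_1,\dots,x_k\}$ consists of distinct grid points. Fix $0<r_0\le1/(2k)$, and call a layout *separated* if its points are at least $r_0$ apart. We write $\mathcal E_{\rm all}$ and $\mathcal E_{\rm sep}$ for the largest error over all layouts and over separated layouts.

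Let $L_x$ be the span of $e_{x_1},\dots,e_{x_k}$, and let $S_x$ be its unit sphere for $\|\cdot\|_C$. Let $G$ be the $k\times n$ matrix with entries $\xi_j(x_i)$. Then $\tilde K\delta=\sum_jw_j\xi_j$, where $w=G^T(GG^T)^{-1}\delta$ and $|w|^2=\delta^T(GG^T)^{-1}\delta$. The value of $K\delta$ at $y$ is $\eta(v)$, where $v$ is the $C$-orthogonal projection of $e_y$ onto $L_x$. Consequently,

$$\lambda|w|-\sigma A_x\le\|R_x\|\le\|\xi\|\,|w|+\sigma A_x, \tag{9}$$

where

$$|w|=\max_{v\in S_x}\frac{|\eta(v)|}{|\xi(v)|},\qquad A_x=\max_{v\in S_x}|\eta(v)| .$$

We shall use the scales

$$\rho=\varepsilon^{1/\alpha},\qquad \mu=\max\{\rho,h\},\qquad \tau=\mu^{-D}=\min\{\varepsilon^{-D/\alpha},M\}.$$

For a tolerance $t\ge1$, we take $\varepsilon=1/t$ in upper bounds and $\varepsilon=c_0/t$ in lower bounds, where $c_0$ is a small constant. The final expressions change only by bounded factors between these two choices.

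### 3.1 Reduction to counting layouts

*Upper bound.* A collection of cells *covers* $\mathcal X$ if every nonzero vector of every $L_x$, $x\in\mathcal X$, has a multiple in one of them. For a cell $U$, the variable $Y=\sup_U|\eta(u)|$ is independent of $\xi$ and has bounded moments.

If $\mathcal E(\mathcal X)>1/\varepsilon$, one of the two terms on the right of Eq. 9 exceeds $1/(2\varepsilon)$ for some $x$. Hence, for some cell, either $Y\gtrsim1/\varepsilon$ or $\inf_U|\xi(u)|\le2\varepsilon Y\|\xi\|$. Both events have probability $\lesssim\varepsilon^n$, by Markov's inequality and Eq. 7. A cover by $\lesssim\varepsilon^{-(k-1)}T'$ cells therefore gives

$$P(\mathcal E(\mathcal X)>1/\varepsilon)\lesssim\varepsilon^\nu T' . \tag{10}$$

Each $S_x$ is covered by $\lesssim\varepsilon^{-(k-1)}$ caps of diameter $\varepsilon$, and these are cells. Thus $T'=M^k$ is always admissible. This gives all the upper bounds needed below when $\rho\le h$.

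*Separation of layouts.* Let $r_i$ be the distance from $x_i$ to its nearest neighbor in $x$, with $r_1=1$ if $k=1$. Define

$$\Delta(x,x')=\min\Big\{1,\ \max_i\frac{\operatorname{dist}(x_i,x')}{r_i}\Big\}.$$

Call $v=\sum c_ie_{x_i}\in S_x$ *balanced* if $|c_i|\ge\kappa r_i^{-\alpha}$ for every $i$. By Eq. 4, the functional $v\mapsto c_i$ has norm $\gtrsim r_i^{-\alpha}$ on $L_x$. We can therefore fix $\kappa>0$ so that balanced vectors occupy at least half of every $S_x$.

Let $\Omega_i$, $i=1,\dots,k$, be the slab of the unit cube whose first coordinate lies in $[(i-1)/k,(i-1/2)/k]$. Call a layout *spread* if it has one point $x_i$ in each $\Omega_i$. Spread layouts are separated. We claim that

$$\|v-u\|_C\gtrsim\Delta(x,x')^\alpha\qquad\text{for balanced }v\in S_x\text{ and all }u\in L_{x'} . \tag{11}$$

This holds for all layouts if the prior is rough, and for spread layouts if it is smooth.

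In the rough case, assume $\Delta>0$ and let $i$ attain the maximum in its definition. The measure $v-u$ has mass $c_i$ at $x_i$, and its other atoms are at distance at least $\Delta r_i$. Equation 6 gives Eq. 11.

In the smooth case, write

$$v-u=\sum_i(p_ie_{x_i'}+q_i\partial_i),\qquad q_i=c_i|x_i-x_i'|,$$

where $\partial_i$ is a derivative in a unit direction, averaged over the segment $[x_i',x_i]$. Let the endpoints range over $\Omega_i$, the directions over the unit sphere, and the coefficients over $|p|^2+|q|^2=1$. By dominated convergence, this is a compact family for $\|\cdot\|_C$. None of its members is zero, since a test function may equal an arbitrary affine function near each slab. Hence $\|v-u\|_C\gtrsim|q|\gtrsim\Delta$.

*Lower bound.* Let $\mathcal X$ be a family in which Eq. 11 holds. In each $S_x$, choose a maximal set $V_x$ of balanced vectors with mutual $\angle$-distances at least $\varepsilon$. Then $|V_x|\gtrsim\varepsilon^{-(k-1)}$.

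For $v\in V_x$ and $s\ge\varepsilon$, the number of $v'\in V_{x'}$ with $\angle(v,v')\le s$ is $\lesssim(s/\varepsilon)^{k-1}$. By Eq. 11, there are none unless $s\gtrsim\Delta(x,x')^\alpha$. Summation over dyadic $s$ gives

$$\sum_{v'\in V_{x'}}\min\{1,(\varepsilon/\angle(v,v'))^n\}\lesssim\min\{1,(\rho/\Delta(x,x'))^{\alpha\nu}\}.$$

Apply Eq. 8 to the union of the $V_x$. On the event in Eq. 8, select $x$ and $v\in V_x$ with $|\xi(v)|\le\varepsilon$, without looking at $\eta$. Given $\xi$, we have $\eta(v)\sim\mathcal N(0,1)$ and $A_x^2\sim\chi_k^2$. With conditional probability at least $1/4$, therefore, $|\eta(v)|\ge1$ and $A_x$ is below a fixed constant. Equation 9 then gives $\|R_x\|>c_0/\varepsilon$, provided $c_0$ is small and $\varepsilon\le c_0$. Thus

$$P(\mathcal E(\mathcal X)>c_0/\varepsilon)\gtrsim\frac{\varepsilon^\nu|\mathcal X|}{\max_{x\in\mathcal X}\sum_{x'\in\mathcal X}\min\{1,(\rho/\Delta(x,x'))^{\alpha\nu}\}} . \tag{12}$$

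Say that $\mathcal X$ has *spacing* $\zeta$ if, for every $x\in\mathcal X$,

$$\#\{x'\in\mathcal X:\ x'\ne x,\ \Delta(x,x')\le s\}\lesssim(s/\zeta)^{Dk},\qquad0<s\le1/4 . \tag{13}$$

When $\Delta(x,x')\le s\le1/4$, the balls of radius $sr_i$ about the $x_i$ are disjoint, and each contains exactly one point of $x'$. Equation 13 can therefore be checked by counting possible positions in these balls.

For a family of spacing $\zeta$, the denominator in Eq. 12 is at most a constant times

$$1+\varepsilon^\nu|\mathcal X|+\sum_{s=1/4,1/8,\dots}(s/\zeta)^{Dk}\min\{1,(\rho/s)^{\alpha\nu}\}.$$

Since $\alpha\nu-Dk=\alpha\beta$, the last sum is at most a constant times

$$(\rho/\zeta)^{Dk}\quad(\beta>0),\qquad(\rho/\zeta)^{Dk}\big(1+\log\tfrac1\rho\big)\quad(\beta=0),\qquad\varepsilon^\nu\zeta^{-Dk}\quad(\beta<0).$$

If $\beta>0$, every such family of spacing $\mu$ consequently satisfies

$$P(\mathcal E(\mathcal X)>c_0/\varepsilon)\gtrsim\min\{1,\varepsilon^\nu|\mathcal X|\}. \tag{14}$$

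If $\beta=0$, the same holds with $|\mathcal X|$ divided by $1+\log\tau$.

For small $\zeta\ge h$, the spread layouts on the sublattice of step $\lceil\zeta/h\rceil h$ form a family of spacing $\zeta$ and size $\asymp\zeta^{-Dk}$. Taking $\zeta=h$, we obtain, for both classes of priors,

$$P(\mathcal E_{\rm sep}>c_0/\varepsilon)\gtrsim\min\{1,\varepsilon^\nu M^k\}\qquad\text{if }\beta<0 . \tag{15}$$

### 3.2 Rough priors and unrestricted layouts

Let the prior be rough and $k\ge2$. We show that the effective number of layouts is

$$T=\begin{cases}(M\tau)^{k/2},&k\text{ even},\\(M\tau)^{(k-1)/2}\,\tau\Lambda,&k\text{ odd},\end{cases}\qquad\Lambda=1+\log\frac M\tau . \tag{16}$$

Note that $\tau^k\le T\le M^k$.

*Construction of cells.* We may assume $\rho>h$. Join the points of $x$ by a spanning tree of minimal total length, rooted at $x_1$. For an edge $b=(i,j)$ with child $j$, choose $r_b\in\{h,2h,4h,\dots\}$ such that $r_b\le|x_i-x_j|<2r_b$. Let $F_b$ consist of $x_j$ and its descendants. Every $v\in L_x$ can be written as

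$$v=q_0e_{x_1}+\sum_{b=(i,j)}q_b\,\frac{e_{x_j}-e_{x_i}}{r_b^\alpha},\qquad q_0=v(x),\quad q_b=r_b^\alpha v(F_b). \tag{17}$$

By minimality of the tree, $F_b$ is at distance at least $r_b$ from the rest of $x$. Equation 6, applied to each $F_b$ and to $F=x$ with $r=1$, gives $\max|q|\lesssim\|v\|_C$. Equation 4 gives the reverse inequality. We normalize $v$ by $\max|q|=1$.

Let $\underline r_i$ be the smallest $r_b$ among the edges at $x_i$. Tile space by half-open cubes of side $\max\{h,\rho\underline r_i\}$, and let $Q_i$ be the cube containing $x_i$. Divide the surface $\max|q|=1$ into $\lesssim\varepsilon^{-(k-1)}$ pieces of diameter $\varepsilon$. Group the normalized vectors by their labeled tree, their scales $r_b$, their cubes $Q_i$, and the piece containing $q$.

Each group is a cell. Indeed, a cube of side $h$ contains at most one grid point. Together with Dudley's bound, this shows that the mean oscillation of $\xi_1$ on $Q_i\cap\Gamma$ is $\lesssim\varepsilon\underline r_i^\alpha$. The point $x_i$ enters Eq. 17 with weight $\lesssim\underline r_i^{-\alpha}$, so moving the points contributes $\lesssim\varepsilon$ to the mean oscillation. Changing $q$ at fixed points also contributes $\lesssim\varepsilon$, by Eq. 4.

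*Counting the cells.* Fix the tree and the scales, and put $\ell_b=r_b^D$ and $\underline\ell_i=\underline r_i^D$. There are $\lesssim\min\{M,\tau/\underline\ell_1\}$ choices for $Q_1$. Along an edge $b=(i,j)$, the two cubes have sides at most $r_b$ and distance at most $2r_b$. Given $Q_i$, there are thus $\lesssim\ell_b\min\{M,\tau/\underline\ell_j\}$ choices for $Q_j$. The number of choices of cubes is at most a constant times

$$\prod_b\ell_b\ \prod_{i=1}^k\min\{M,\tau/\underline\ell_i\}. \tag{18}$$

Assign each vertex to an incident edge of smallest scale. An edge receives $m_b\in\{0,1,2\}$ vertices, and $\sum m_b=k$. The number of trees and assignments is bounded. For each of them, the sum of Eq. 18 over the scales is at most $\prod_bI_{m_b}$, where

$$I_m=\sum_\ell\ell\,\min\{M,\tau/\ell\}^m$$

and $\ell$ runs through a geometric progression from $1/M$ to a constant. Splitting the sum at $\ell=\tau/M$ gives

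$$I_0\lesssim1,\qquad I_1\lesssim\tau\Lambda,\qquad I_2\lesssim M\tau .$$

Since $(\tau\Lambda)^2\lesssim M\tau$, any two factors $I_1$ can be bounded by one factor $M\tau$. Hence $\prod_bI_{m_b}\lesssim T$, and Eq. 10 holds with $T'=T$.

*Paired layouts.* If $\beta<0$, Eq. 15 supplies the matching lower bound. Let $\beta\ge0$. By Eq. 14, it suffices to construct a family of spacing $\mu$ and size $\gtrsim T$. Here $\mu$ is small, because $c_0$ is small and $M$ is large.

Put $r=h/\mu=(\tau/M)^{1/D}$. If $r$ exceeds a small constant, then $T\asymp\tau^k$, and the spread family of spacing $\mu$ suffices. Otherwise, choose in each of $\Omega_1,\dots,\Omega_{\lfloor k/2\rfloor}$ two grid points at a distance between $r$ and $2r$. There are $\asymp M(r/h)^D=M\tau$ choices for each pair.

For a paired point, $r_i\le2r$. The ball of radius $sr_i$ therefore contains only one grid point if $s<\mu/8$, and $\lesssim(s/\mu)^D$ grid points otherwise. For even $k$, this proves Eq. 13 with $\zeta=\mu$.

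For odd $k$, let $y$ be the lexicographically first point of the pair in $\Omega_1$. Choose an integer $j\ge3$ with $2^jr\le1/(8k)$, and add a point

$$z\in\Gamma\cap2^jh\mathbb Z^D,\qquad2^jr\le|z-y|<2^{j+1}r .$$

There are $\asymp\Lambda$ choices of $j$, and $\asymp\tau$ choices of $z$ for each. The nearest-neighbor distance $r_z$ lies between $\frac34 2^jr$ and $2^{j+1}r$. In particular, $z$ is the only point with no neighbor within $2r$. Different choices thus give different layouts, and the family has size $\asymp T$.

It remains to check the spacing at $z$. Suppose $\Delta(x,x')\le s\le1/4$, and let $z'$ be the point of $x'$ in the ball about $z$. Its distance from every other point of $x'$ is at least $r_z/2\ge\frac38 2^jr>2r$. Hence $z'$ is the unpaired point of $x'$, and its index satisfies $j'\ge j-2$. Both $z$ and $z'$ lie in $2^{j-2}h\mathbb Z^D$. It follows that $z'=z$ if $s<\mu/8$, and that there are $\lesssim(s/\mu)^D$ possibilities for $z'$ otherwise. This proves Eq. 13, and we arrive at the main result.

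**Theorem 1** *Let the prior be rough, $N_d\ge2$ and $N_e>N_d+1$. For $t\ge1$, define $T$ by Eq. 16 with $\tau=\min\{t^{D/\alpha},M\}$. If $\beta\ne0$, then*

$$P(\mathcal E_{\rm all}>t)\asymp\min\{1,\ t^{-(N_e-N_d)}\,T\}, \tag{19}$$

*uniformly in $t\ge1$ and in all sufficiently large $M$. If $\beta=0$, the upper bound holds as stated, and the lower bound holds with $T$ divided by $1+\log\tau$.*

We next integrate the tail. For $\beta<0$, Eqs. 10 and 15 show that it is $\asymp\min\{1,t^{-\nu}M^k\}$, where $\nu\ge2$. For $\beta=0$, this is still an upper bound, and the tail at $t=M^{k/\nu}$ is $\gtrsim1/\log M$.

For $\beta>0$, put $m=\lfloor k/2\rfloor$ and $p=\beta+mD/\alpha>1$. If $t\le M^{\alpha/D}$, then $t^{-\nu}T=M^mt^{-p}\Lambda^{k-2m}$. Since $m/p<\alpha/D$, this is of order one at $t_*=(M^m(\log M)^{k-2m})^{1/p}$. For all $t\ge t_*$, the tail is $\lesssim(t_*/t)^p$. We obtain the following.

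**Corollary 1** *Under the assumptions of Theorem 1, with $m=\lfloor N_d/2\rfloor$,*

$$E\,\mathcal E_{\rm all}\asymp\begin{cases}M^{N_d/(N_e-N_d)},&\beta<0,\\[2pt]\big(M^m(\log M)^{N_d-2m}\big)^{1/(\beta+mD/\alpha)},&\beta>0 .\end{cases}$$

*For $\beta=0$, the first expression is correct within a factor of order $\log M$.*

### 3.3 Separated layouts and smooth priors

There are two ways to remove the pair regime. The first is to keep the measurements apart. For a rough prior and separated layouts, all $\ell_b$ in Eq. 18 are of order one, so Eq. 10 holds with $T'=\tau^k$. This includes $k=1$, for which the tree has no edges and we take $\underline r_1=1$.

The second is smoothness. We show that $T'=\tau^k$ is then admissible for all layouts, including those with nearly coinciding points. We may again assume $\rho>h$, so that $\tau=\varepsilon^{-D}$.

Let $\mathcal P$ be the space of polynomials of degree below $k$ in $D$ variables. For points $x_1,\dots,x_k\in[0,1]^D$, with repetitions allowed, the Kergin interpolant of a smooth function $g$ is

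$$\Pi_xg(y)=\sum_{j=0}^{k-1}\int g^{(j)}(s_0x_1+\dots+s_jx_{j+1})[y-x_1,\dots,y-x_j]\,ds_1\cdots ds_j . \tag{20}$$

The $j$th integral is over $s_0,\dots,s_j\ge0$ with sum one. The operator $\Pi_x$ is a projection onto $\mathcal P$, and $\Pi_xg$ agrees with $g$ at every $x_i$ [15].

Give the dual of $\mathcal P$ a Euclidean norm. For $\varphi$ in this dual, define the compactly supported distribution $\Phi(x,\varphi)=\varphi\circ\Pi_x$. Its restriction to $\mathcal P$ is $\varphi$, and every $v\in L_x$ equals $\Phi(x,v|_{\mathcal P})$.

Insert $g(y)=\exp(i\omega\cdot y)$ in Eq. 20. For $|\varphi|\le1$, the Fourier transform of $\Phi(x,\varphi)$ and its first derivatives in $(x,\varphi)$ are $\lesssim(1+|\omega|)^k$. For a smooth prior, $\Phi$ is therefore Lipschitz for $\|\cdot\|_C$. It does not vanish on the compact set where $|\varphi|=1$, so $\|\Phi\|_C\asymp1$ there.

Now consider the pairs $(x,\varphi)$ such that the $x_i\in[0,1]^D$ are distinct, $|\varphi|=1$, and $\varphi$ is a combination of evaluations at the $x_i$. They form a bounded semialgebraic set that does not depend on the grid. It is a semialgebraic image of the set of pairs $(x,c)$ with a unit coefficient vector $c\in\mathbb R^k$, so its dimension is at most $Dk+k-1$.

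A bounded semialgebraic set of dimension $l$ can be covered by $\lesssim\varepsilon^{-l}$ balls of radius $\varepsilon$ [20, Chap. 5]. By Dudley's bound, the vectors $\Phi(x,\varphi)$ arising from grid layouts in one such ball form a cell. We have thus covered all layouts by $\lesssim\varepsilon^{-(k-1)}\tau^k$ cells, and Eq. 10 applies.

For both classes of priors, the lower bound follows from Eq. 15 if $\beta<0$. If $\beta\ge0$, it follows from Eq. 14 and the spread family of spacing $\mu$, which has $\asymp\tau^k$ members.

**Theorem 2** *Let $N_d\ge1$ and $N_e>N_d+1$. Let $\mathcal E=\mathcal E_{\rm sep}$ for a rough prior, or let $\mathcal E$ be either $\mathcal E_{\rm sep}$ or $\mathcal E_{\rm all}$ for a smooth prior. Put $\tau=\min\{t^{D/\alpha},M\}$. If $\beta\ne0$, then*

$$P(\mathcal E>t)\asymp\min\{1,\ t^{-(N_e-N_d)}\,\tau^{N_d}\}, \tag{21}$$

*uniformly in $t\ge1$ and in all sufficiently large $M$. If $\beta=0$, the upper bound holds as stated, and the lower bound holds with $\tau^{N_d}$ divided by $1+\log\tau$.*

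For $\beta>0$, the tail is $\lesssim t^{-\beta}$ on every fine grid, and it has exactly this order for $t\le M^{\alpha/D}$. For $\beta<0$, the mean has order $M^{N_d/(N_e-N_d)}$. For $\beta=0$, it has this order within a factor of order $\log M$.

### 3.4 The variance predicted at an optimized layout

A common design criterion is the variance of a target quantity in the updated ensemble [2]. Let the prior be rough, and take as target the spatial mean $J=M^{-1}\sum_ye_y$. Its exact posterior variance and its variance in the updated ensemble are

$$s_x^2=\min_{u\in L_x}\|J-u\|_C^2,\qquad\tilde s_x^2=\frac1n\min_{u\in L_x}|\xi(J-u)|^2 .$$

Fix $2k+1$ disjoint balls in the cube. If $u$ has at most $2k$ atoms, one of the balls contains none of them. Apply Eq. 5 to $aJ+u$ and a fixed nonnegative bump function in that ball. This gives $|a|\lesssim\|aJ+u\|_C$. Since $\|J\|_C\le\sigma$, it follows that

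$$\|aJ+u\|_C\asymp|a|+\|u\|_C . \tag{22}$$

In particular, $s_x\asymp1$ for all layouts. We now repeat the preceding arguments in the $(k+1)$-dimensional spaces $L_x\oplus\mathbb RJ$.

For the upper bound, adjoin $a$ to the coefficients in Eq. 17, or use caps in the enlarged spheres if $\rho\le h$. By Eq. 22, the resulting groups are cells. The bound on their number gains a factor $1/\varepsilon$. If $\tilde s_x<\varepsilon$, then some cell contains a vector $v$ with $|\xi(v)|\lesssim\varepsilon$, because $\|J-u\|_C\gtrsim1$. Equation 7 with constant $Y$ gives the previous upper bounds with $\nu-1$ in place of $\nu$.

For the lower bound, require in addition that a balanced vector have $|a|\ge\kappa$. The functional $v\mapsto a$ has norm at least $1/\sigma$, so balanced vectors still occupy half of each sphere when $\kappa$ is small. Equation 11 persists, since Eq. 22 lets us apply Eq. 6 to the atomic part of the difference.

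The spheres now have dimension $k$, so the count leading to Eq. 12 produces the exponent $n-k=\nu-1\ge1$. A balanced vector with $|\xi(v)|\le\varepsilon$ gives $\tilde s_x\le\varepsilon/\kappa$, which is below $1/t$ if $c_0<\kappa$. The spread and paired families are unchanged. This proves our last result.

**Theorem 3** *Let the prior be rough and $N_e>N_d+1$. Let $\mathcal X$ be either all layouts, with $N_d\ge2$ and $T'=T$, or the separated layouts, with $T'=\tau^{N_d}$. Here $T$ and $\tau$ are as in Theorem 1. Then $s_x\asymp1$ for every layout, whereas for $\beta\ne1$,*

$$P\Big(\min_{x\in\mathcal X}\tilde s_x<1/t\Big)\asymp\min\{1,\ t^{-(N_e-N_d-1)}\,T'\}, \tag{23}$$

*uniformly in $t\ge1$ and in all sufficiently large $M$. If $\beta=1$, the upper bound holds as stated, and the lower bound holds with $T'$ divided by $1+\log\tau$.*

## 4 Examples

The experiments in [13] use the spherical variogram in the plane. We first check that this prior is rough with $\alpha=1/2$.

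In three dimensions, the spherical covariance is proportional to the self-convolution of the indicator of a ball. After rescaling, its spectral density at radial frequency $s$ is proportional to $f_3(s)=(\sin s-s\cos s)^2/s^6$. The restriction to a plane has density

$$f(\omega)\propto\int_{\mathbb R}f_3\big(\sqrt{|\omega|^2+z^2}\big)\,dz,$$

which is continuous and positive. Since $f_3(s)\lesssim s^{-4}$, we have $f(\omega)\lesssim|\omega|^{-3}$. A change of variable gives $f(\omega)\gtrsim\int_{|\omega|}^\infty f_3(s)\,ds\gtrsim|\omega|^{-3}$ for large $|\omega|$. Hence $\alpha=1/2$ and

$$\beta=N_e-5N_d .$$

For comparison, a Gaussian covariance in the plane gives $\beta=N_e-3N_d$, and an exponential covariance in three dimensions gives $\beta=N_e-7N_d$.

Table 1 lists the ensemble sizes and numbers of measurements used in [13]. It gives the exponent $\gamma$ for which the mean of the largest error has order $M^\gamma$, when the grid is refined over a fixed domain. These are growth rates and do not give the size of the error on a particular grid.

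**Table 1** Growth exponents for the spherical variogram. An asterisk means that the rate holds up to a logarithmic factor.

| $N_d$ | $N_e$ | $\beta$ | $\gamma$, all layouts | $\gamma$, separated layouts |
|---|---|---|---|---|
| 10 | 60 | 10 | 1/6 | 0 |
| 20 | 70 | −30 | 2/5 | 2/5 |
| 40 | 90 | −110 | 4/5 | 4/5 |
| 40 | 100 | −100 | 2/3 | 2/3 |
| 40 | 200 | 0 | 1/4* | 1/4* |
| 40 | 300 | 100 | 1/9 | 0 |

The first three rows share the value $N_e-N_d=50$, and hence the same tail exponent for each fixed layout. Their worst layouts nevertheless behave quite differently.

It was observed in [13] that spreading a fixed layout reduces the error. For the worst layout, enforcing separation reduces the growth exponent only when $N_e>5N_d$. In that range, the paired layouts of Section 3.2 attain the order $M^\gamma$ with pair distances of about $M^{2\gamma}$ grid steps. In the first row this is $M^{1/3}$ steps, on a grid of side $M^{1/2}$.

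Finally, take $N_d=40$ and $N_e=90$, and choose the separated layout that minimizes the predicted variance of the spatial mean. By Theorem 3, the predicted standard deviation is below $M^{-40/49}$ with probability bounded away from zero. The true posterior standard deviation stays above a positive constant.

## 5 Summary and outlook

We have determined, up to constant factors, the tail of the largest EnKF sampling error over measurement layouts. The results concern one update with error-free measurements, Gaussian innovations, and a rough or smooth stationary Gaussian prior. The critical ensemble size is $(1+D/\alpha)N_d$. Below it, the union bound over layouts gives the correct order. Above it, separation or smoothness makes the error bounded in probability, while unrestricted pairs of measurements in a rough field still cause polynomial growth in $M$.

Several questions remain. Our bounds differ by a logarithm at the critical size, and the constants are not explicit in $N_e$ and $N_d$. Priors between the two regularity classes are not covered, and larger clusters may take over the role of pairs there. Measurement errors and localization both regularize the gain. It would be useful to know at which grid resolution they stop the growth found here.
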